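# Neighborhood Smoothing without Overlap: Minimax Cold-Start Prediction for Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recommender systems usually assume low rank, smoothness or a small number of user types. We show that cold-start prediction needs none of these. Let $n$ users be drawn from an arbitrary distribution of $q$-level ratings on $m\asymp n$ items, and let each rating be observed with probability $\pi$. A new user rates $t$ random items, and we compete with the Bayes predictor that knows the whole distribution. The minimax regret is $\min\{1,q^t/(n\pi)\}$, up to a factor between $\log(t+1)$ and $(t+1)^2$ in the second term. For every fixed $t$ the rate is thus parametric in the number of ratings per item, even when almost no two users have a rated item in common. The upper bound is attained by a neighborhood smoother built on a Hellinger version of the cut distance. We also give a polynomial-time estimator that attains this rate up to logarithmic factors.

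## 1 Introduction

A recommender system predicts the missing entries of a sparse rating matrix. Two families of methods dominate the theory. Matrix factorization assumes exact or approximate low rank (Candès and Recht, 2009; Chatterjee, 2015). Neighborhood methods assume a smooth latent variable model and compare users on the items that both have rated (Li et al., 2020; Sadhukhan et al., 2024).

Zhang and Qiu (2025) connect these families through row and column distances. Their radial neighborhood estimator pools ratings that overlap the target only partially, and they observe empirically that such pooling helps with the cold-start problem. This raises a basic question: how well can a user with few ratings be served when there is almost no overlap, and how much structure does that require?

Suppose that a new user has rated $t$ items. The natural prediction for another item averages the ratings of past users who gave the same $t$ answers. If all of the roughly $n\pi$ raters of the target had also rated those $t$ items, the excess squared error would be $O(q^t/(n\pi))$ for every population. In a sparse matrix only about $n\pi^{t+1}$ users have done so. When $\pi\ll n^{-1/2}$, this tends to zero already for $t=1$.

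We prove that the missing overlap costs almost nothing. For $m\asymp n$, the smallest regret that can be guaranteed over all populations satisfies

$$
\min\Big\{1,\frac{q^t\log(t+1)}{n\pi}\Big\}\ \lesssim\ \mathcal R_t\ \lesssim\ \min\Big\{1,\frac{q^t(t+1)^2}{n\pi}\Big\}. \tag{1}
$$

For fixed $t$, a bounded average number of ratings per item therefore suffices for any fixed accuracy. The matrix may have full rank and be impossible to complete.

There are four contributions. First, one smoother attains the upper bound for all $t$ simultaneously, and adapts to the number of rating patterns that are common in the population. Second, a polynomial-time version loses only logarithmic factors. Third, the lower bound shows that the base $q$ is correct and that the price of missing overlap does grow with $t$. Fourth, the worst-case upper bounds extend to users who report their ratings selectively.

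Section 2 defines the problem and the estimators and reviews related methods. Section 3 states the theoretical results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Method

### 2.1 Populations and the oracle predictor

Ratings take values in $\mathcal A=\{0,\frac1{q-1},\dots,1\}$, where $q\ge2$. Let $(a_{u,j})$ be the complete $n\times m$ rating matrix.

**Assumption 1.** The rows are independent draws from a distribution $P$ on $\mathcal A^m$.

**Assumption 2.** Entry $(u,j)$ is observed when $\delta_{u,j}=1$. The $\delta_{u,j}$ are i.i.d. Bernoulli variables with known parameter $\pi$, independent of the ratings.

Nothing is assumed about $P$. In particular, every latent variable model with i.i.d. users and $q$-level ratings is covered, conditionally on the item features.

A new user has an independent row $a_0\sim P$. Items $j_1,\dots,j_t,i$ are drawn independently and uniformly from $[m]$. We see these items and the ratings $a_{0,j_1},\dots,a_{0,j_t}$, and we predict $a_{0,i}$. An oracle that knows $P$ predicts
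$$z^*=\mathbb E(a_{0,i}\mid i,\ j_1,a_{0,j_1},\dots,j_t,a_{0,j_t}).$$
The regret of a predictor $\hat z$ and the minimax regret are
$$
\mathrm{Reg}_t(\hat z)=\mathbb E(\hat z-a_{0,i})^2-\mathbb E(z^*-a_{0,i})^2=\mathbb E(\hat z-z^*)^2,\qquad
\mathcal R_t=\inf_{\hat z}\sup_P\mathrm{Reg}_t(\hat z).
$$

Call a pair $b=(j,x)\in V=[m]\times\mathcal A$ a *response*. Put
$$M=|V|=qm,\qquad r=t+1,\qquad \varepsilon=\frac1{n\pi}+\frac1{m\pi}.$$
The complete and observed data are encoded by the $n\times M$ matrices
$$X_{u,(j,x)}=\mathbf 1\{a_{u,j}=x\},\qquad Y_{u,(j,x)}=\pi^{-1}\delta_{u,j}X_{u,(j,x)}.$$
Let $\mathcal B$ be the convex set of nonnegative $n\times M$ matrices with $\sum_xB_{u,(j,x)}\le1$ for all $u,j$. It contains $X$.

For a list of responses, $p(b_1,\dots,b_k)$ is the probability under $P$ that a user gives all of them. The symbol $\langle\cdot,\cdot\rangle$ denotes the *average* of entrywise products, for vectors and for matrices. Constants $C$ are absolute, and $C_q,c_q>0$ depend only on $q$.

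### 2.2 Distance measure approximation

Individual rows cannot be recovered in this generality, so we compare groups of users. For weights $w\in[0,1]^n$ with mean $\bar w$, define the *profile* $wB\in\mathbb R^V$ and the Hellinger distance $h$ between profiles by
$$
(wB)_b=\frac1n\sum_uw_uB_{u,b},\qquad h^2(f,g)=\frac1M\sum_{b\in V}\big(\sqrt{f_b}-\sqrt{g_b}\big)^2.
$$
The function $\psi(\sigma)=\sigma\log(e^2/\sigma)$, with $\psi(0)=0$, is increasing and concave on $[0,1]$. Our first estimator matches the observed profile of every group:
$$
\widehat X\in\arg\min_{B\in\mathcal B}\Gamma(B),\qquad
\Gamma(B)=\max_{W\subseteq[n]}\Big\{h^2(\mathbf 1_WY,\mathbf 1_WB)-\frac{2\psi(|W|/n)}{m\pi}\Big\}. \tag{2}
$$

**Proposition 1.** *We have $\mathbb E\,\Gamma(X)\le4/(n\pi)$, and for every $w\in[0,1]^n$,*
$$h^2(wX,w\widehat X)\le4\Gamma(X)+\frac{8\psi(\bar w)}{m\pi}.$$
*Moreover, with probability at least $1-\varepsilon$, $h^2(wX,wY)\le10\varepsilon$ for all such $w$.*

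The bound is uniform in $w$. It therefore applies to groups that we cannot identify, such as the users who would have agreed with the new user.

### 2.3 Neighbors and smoothing estimation

Let $c=(b_1,\dots,b_t)$ be the new user's responses. Given $B\in\mathcal B$, assign user $v$ the weight $w_v=\prod_{s\le t}B_{v,b_s}$ and predict
$$
\hat z_B=\frac{\sum_vw_v\sum_xx\,B_{v,(i,x)}}{\sum_vw_v\sum_xB_{v,(i,x)}}, \tag{3}
$$
with $0/0=0$. Substituting $Y$ for $B$ gives the average over fully overlapping neighbors, of whom there are usually none. With $B=\widehat X$, a neighbor need not share any observed item with the new user.

For $\mathbf b\in V^r$, write $p_B(\mathbf b)=n^{-1}\sum_u\prod_{s\le r}B_{u,b_s}$. Then $z^*$ and $\hat z_B$ are the means of the distributions proportional to $p(c,(i,\cdot))$ and $p_B(c,(i,\cdot))$. The next inequality converts Hellinger error into regret, however rare the pattern $c$ is.

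**Proposition 2.** *For nonnegative $f\in\mathbb R^{\mathcal A}$ let $\mu(f)=\sum_xxf_x/\sum_xf_x$. For all nonnegative $f,g$,*
$$\Big(\sum_xf_x\Big)\{\mu(f)-\mu(g)\}^2\le\sum_x\big(\sqrt{f_x}-\sqrt{g_x}\big)^2.$$

A toy example shows why the usual matrix norms are not enough. Let a fraction $\theta$ of users like every item and the others like none. Let $B$ be correct, except that it gives the second group probability $\theta$ of liking each item. After one "like", the oracle predicts $1$ and (3) predicts about $1/2$. An entrywise error of $\theta$ has produced regret about $\theta/4$, rather than $\theta^2$. Accuracy $(n\pi)^{-1/2}$ in normalized cut norm or operator norm therefore does not imply the rate in (1).

### 2.4 Computation

Problem (2) involves exponentially many groups. We replace them by semidefinite tests, each adapted to a guess $\omega$ of a group's profile. The guesses come from the current estimate itself.

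Let $L=\max\{20,\log(1/\varepsilon)\}$ and $\gamma=\varepsilon L^6$. If $\gamma>1$, set $\widetilde X=0$. Otherwise, obtain $Y^\circ$ from $Y$ by zeroing every row and every column whose mean exceeds $4$, and proceed as follows.

**Weights.** Given $\omega\in[0,1]^V$ and $\eta\in[\gamma,1]$, start from $y_b=1/(\omega_b+\eta)$ and define
$$\alpha_u=1+\langle Y^\circ_{u,\cdot},y\rangle,\qquad\lambda_b=\frac1n\sum_u\frac{Y^\circ_{u,b}}{\alpha_u}.$$
While some $b$ has $\lambda_b>\omega_b$ and $y_b<1/\eta$, double the first such $y_b$ and recompute $\alpha$ and $\lambda$. Finally set $\beta_b=\max\{\omega_b,\lambda_b\}+\eta$.

**Tests.** Let $\mathcal F(\omega,\eta)$ consist of the matrices $F_{u,b}=\mathbf f_u^{\top}\mathbf g_b$, where the vectors $\mathbf f_u,\mathbf g_b\in\mathbb R^{n+M}$ have Euclidean norm at most one and
$$\frac1n\sum_u\alpha_u\|\mathbf f_u\|^2\le5L,\qquad\frac1M\sum_b\beta_b\|\mathbf g_b\|^2\le20\eta.$$
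Maximizing a linear function over this class is a semidefinite program.

**Iteration.** Start from $B=0$ and run at most $\varepsilon^{-2}$ rounds of the following steps. Here $C_0$ is the absolute constant in Lemma 2.

1. Draw $\lceil3L/\varepsilon\rceil$ lists $c\in V^t$ independently and uniformly.
2. For each $c$ and each $\eta\in\{1,\frac12,\frac14,\dots\}\cap[\gamma,1]$, use a deterministic solver to find $F\in\mathcal F(p_B(c,\cdot),\eta)$ maximizing $\langle Y^\circ-B,F\rangle$ to within $\gamma$.
3. If one of these values is at least $(C_0+1)\sqrt{\gamma\eta}$, replace $B$ by the Euclidean projection of $B+\gamma F$ onto $\mathcal B$ and begin a new round. Otherwise stop.

The final $B$ is denoted by $\widetilde X$.

### 2.5 Related methods

Comparison with a recommender that knows the model goes back to Kumar et al. (2001) and Kleinberg and Sandler (2008). The latter's guarantees depend on the number of mixture components and on an $\ell_1$ independence coefficient. Li et al. (2015) learn mixtures without such conditioning assumptions, but require support in a low-dimensional subspace, and their sample size is cubic in the number of items. Biau et al. (2010) study nearest neighbor prediction for a new user with a fixed set of items, where overlapping users accumulate.

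Borgs et al. (2017) handle vanishing overlap by comparing longer paths, under smoothness and spectral assumptions. Cao et al. (2023) estimate the item second-moment matrix from two entries per row when the rank is low. The recent preprint arXiv:2612.17167 concerns minimax cold-start prediction from low-rank histories. Our bounds contain no rank, dimension or separation parameter.

The closest technical antecedent is the cut norm (Frieze and Kannan, 1999). Its counting lemma (Lovász and Szegedy, 2006) replaces one factor at a time, as we do. Combined with cut-norm estimation bounds such as those of Klopp and Verzelen (2019), that argument would give regret of order $(n\pi)^{-1/2}$ for fixed $t$. The faster rate requires the Hellinger criterion (2).

Our algorithm also borrows semidefinite relaxation of cut norms (Alon and Naor, 2006), degree trimming (Feige and Ofek, 2005), level-set decomposition (Bilu and Linial, 2006), multiplicative price updates (Garg and Könemann, 2007), and correction against violated tests (Trevisan et al., 2009). The additional difficulty is that Hellinger distance weights the columns differently for each group. The weights above and the self-bounding inequality (10) address this.

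## 3 Theoretical results

We begin with three lemmas on the construction in Section 2.4, so $\gamma\le1$ in each. Lemma 1 controls the weights. Lemma 2 shows that the true matrix passes every test, even though the tests depend on the data. Lemma 3 shows that the tests detect Hellinger error for every group whose profile is near the guess.

**Lemma 1.** *The weight construction stops after $O(ML)$ doublings. At termination,*
$$
1\le\alpha_u\le9/\eta,\quad\eta\le\beta_b\le5,\quad1/\beta_b\le y_b\le2/\eta,\quad\langle\omega,y\rangle\le2L,\quad\langle\beta-\omega,\mathbf 1\rangle\le2\eta.
$$

**Lemma 2.** *With probability at least $1-\varepsilon$, simultaneously for all $\omega\in[0,1]^V$, $\eta\in[\gamma,1]$ and $F\in\mathcal F(\omega,\eta)$,*
$$|\langle Y^\circ-X,F\rangle|\le C_0\sqrt{\gamma\eta}.$$

**Lemma 3.** *Let $B\in\mathcal B$ and $w\in[0,1]^n$. Suppose that $h^2(wX,wY)\le10\varepsilon$, $h^2(wX,\omega)\le\eta$ and $h^2(wB,\omega)\le\eta$. Then some $F\in\mathcal F(\omega,\eta)$ satisfies*
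$$\langle X-B,F\rangle\ge h^2(wX,wB).$$

To state the first theorem, define
$$U_t(P,N)=m^{-t}\sum_{c\in V^t}\min\{p(c),1/N\}\ \le\ q^t/N.$$
Up to constants, this is the usual regret bound for averaging exact matches among $N$ *completely observed* users. Theorem 1 gives the sparse matrix the same guarantee with $N=n\pi/(t+1)^2$, apart from a term that is only polynomial in $t$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $P$ and every $t\ge0$,*
$$\mathrm{Reg}_t(\hat z_{\widehat X})\le C_q\Big\{U_t\Big(P,\frac{n\pi}{(t+1)^2}\Big)+\frac{(t+1)^3}{m\pi}\Big\}.$$
*In particular,*
$$\mathrm{Reg}_t(\hat z_{\widehat X})\le C_q(t+1)^2\Big(\frac{q^t}{n\pi}+\frac{t+1}{m\pi}\Big). \tag{4}$$

**Theorem 2.** *The estimator $\widetilde X$ uses a number of arithmetic operations polynomial in $n,m,q,t$. Under Assumptions 1 and 2, for every $P$,*
$$\mathrm{Reg}_t(\hat z_{\widetilde X})\le C(t+1)^4q^{t+1}\varepsilon L^6.$$

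The logarithm $L$ depends on the numbers of ratings per item and per user, and not on the size of the matrix. The theorem therefore remains informative when these numbers are large constants. Whenever the bound is below one we have $t=O(L)$, so the factor $(t+1)^4$ is also polylogarithmic.

**Theorem 3.** *If $t\ge1$, $m\ge(t+1)^2$ and $\pi\le1/2$, then*
$$\mathcal R_t\ge c_q\min\Big\{1,\frac{q^t\log(t+1)}{n\pi}\Big\}.$$

Under these conditions, Theorems 1 and 3 give (1) whenever $n=O\{mq^t/(t+1)\}$. This includes $m\asymp n$. For fixed $t$ and $q$, the minimax regret is then exactly of order $\min\{1,1/(n\pi)\}$.

Finally, allow a row to contain a symbol $*$ for items that the user would decline to rate. These entries are never recorded, and their positions may depend arbitrarily on the user's tastes. Condition the oracle also on $a_{0,i}\ne*$, and count regret only on the event that none of the new user's $t+1$ entries is $*$.

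**Corollary 1.** *In this model, (4) and Theorem 2 hold for the same estimators.*

If a proportion $\varrho$ of entries differ from $*$ on average, that event has probability at least $\varrho^{t+1}$ by Jensen's inequality. The target here is the rating a user would report. No claim is made about withheld ratings.

## 4 Discussion

The pooling of partially overlapping ratings proposed by Zhang and Qiu (2025) points to a phenomenon that does not depend on low rank. For a user with few ratings, a sparse matrix is nearly as useful as fully overlapping data with the same number of ratings per item. Assumptions on the population become necessary only when $q^t$ approaches $n\pi$.

Averaging over items is essential. Let binary ratings be independent and uniform, except that item 2 either copies or reverses item 1. The two populations cannot be distinguished unless someone has rated both items, which has probability at most $n\pi^2$. Exact uniformity is not needed, however. If the items are chosen, even adaptively, so that each sequence has selection probability at most $\Lambda m^{-(t+1)}$, the regret bounds grow by at most the factor $\Lambda$.

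Three questions remain open: the exact factor between $\log(t+1)$ and $(t+1)^2$, the rate when $n$ is much larger than $q^tm$, and whether the logarithms in Theorem 2 can be removed. That theorem establishes tractability, but its constants are not tuned for practice and we report no experiments.

## 5 Appendix

We use two facts about a binomial variable $N$ with mean $\nu$:
$$
\mathbb E(\sqrt N-\sqrt\nu)^2\le1,\qquad\mathbb E\exp\{(\sqrt N-\sqrt\nu)^2/2\}\le3. \tag{5}
$$
The first follows from $(\sqrt N-\sqrt\nu)^2\le(N-\nu)^2/\nu$. For the second, the Chernoff exponent satisfies $x\log(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$. Hence $\mathbb P\{(\sqrt N-\sqrt\nu)^2\ge s\}\le2e^{-s}$, and we integrate.

### 5.1 Proof of Proposition 1

Condition on $X$ and fix $W$. The counts $N_{j,x}=n\pi(\mathbf 1_WY)_{(j,x)}$ are binomial and, for each $x$, independent over $j$. Also
$$\frac{mn\pi}2h^2(\mathbf 1_WY,\mathbf 1_WX)=\frac1q\sum_x\sum_j\frac12\big(\sqrt{N_{j,x}}-\sqrt{\mathbb EN_{j,x}}\big)^2.$$
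By Jensen's inequality over $x$ and (5), the exponential of this quantity has mean at most $3^m$. Since $\binom nke^{-n\psi(k/n)}\le e^{-k}$, summing over $W$ gives
$$\mathbb E\exp\{mn\pi\,\Gamma(X)/2\}\le2\cdot3^m.$$
Thus $\mathbb E\Gamma(X)\le4/(n\pi)$ and $\mathbb P\{\Gamma(X)>6\varepsilon\}\le2\cdot3^me^{-3(m+n)}\le1/n\le\varepsilon$.

For $w=\mathbf 1_W$, the remaining claims follow from the triangle inequality, $\Gamma(\widehat X)\le\Gamma(X)$ and $\psi\le2$. For general $w$, write $w=\int_0^1\mathbf 1_{\{u:\,w_u>s\}}\,ds$, and use the joint convexity of $h^2$ and the concavity of $\psi$. ∎

### 5.2 Proof of Proposition 2

The claim is clear if $f$ or $g$ vanishes. Otherwise let $\vartheta$ be the angle between $\sqrt f$ and $\sqrt g$. Since $\mathcal A\subseteq[0,1]$, $|\mu(f)-\mu(g)|$ is at most the total variation distance between the normalized vectors. By Cauchy–Schwarz this is at most
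$$\tfrac12\sqrt{(2-2\cos\vartheta)(2+2\cos\vartheta)}=\sin\vartheta.$$
Finally, $\|\sqrt f\|\sin\vartheta$ is the distance from $\sqrt f$ to the line spanned by $\sqrt g$, so it is at most $\|\sqrt f-\sqrt g\|$. ∎

### 5.3 Proof of Lemma 1

Each $y_b$ starts at $1/(\omega_b+\eta)\ge1/2$ and never exceeds $2/\eta$. This bounds the number of doublings and gives $y_b\ge1/\beta_b$. All row and column means of $Y^\circ$ are at most $4$, so $\alpha_u\le1+8/\eta$ and $\lambda_b\le4$. The ranges of $\alpha$ and $\beta$ follow.

Doubling $y_b$ multiplies $\alpha_u$ by $1+x_u$, where $x_u=Y^\circ_{u,b}y_b/(M\alpha_u)\in[0,1]$. Since $\log_2(1+x)\ge x$ on $[0,1]$, the quantity $n^{-1}\sum_u\log_2\alpha_u$ increases by at least $\lambda_by_b/M>\omega_by_b/M$. The last expression is the increase in $\langle\omega,y\rangle$. Therefore
$$\langle\omega,y\rangle\le1+\log_2(9/\eta)\le2L.$$

At termination, $\lambda_b>\omega_b$ implies $y_b\ge1/\eta$. Hence $(\lambda_b-\omega_b)_+\le\eta\lambda_by_b$. Since $\langle\lambda,y\rangle=n^{-1}\sum_u(\alpha_u-1)/\alpha_u\le1$, we obtain $\langle\beta-\omega,\mathbf 1\rangle\le2\eta$. ∎

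### 5.4 Proof of Lemma 2

Condition on $X$. For $W\subseteq[n]$, $Q\subseteq V$ and a matrix $B$, write
$$
B(W,Q)=\langle B,\mathbf 1_W\mathbf 1_Q^\top\rangle,\quad\sigma_W=\frac{|W|}n,\quad\sigma_Q=\frac{|Q|}M,\quad\alpha(W)=\frac1n\sum_{u\in W}\alpha_u,\quad\beta(Q)=\frac1M\sum_{b\in Q}\beta_b.
$$

*Step 1: one event for all rectangles.* Each pair $(u,j)$ contributes at most one response, so $nM\pi Y(W,Q)$ is binomial with mean $nM\pi X(W,Q)$. By (5),
$$
\mathbb E\sum_{W,Q}\varepsilon^{2(|W|+|Q|)}\exp\Big\{\frac{nM\pi}2\big(\sqrt{Y(W,Q)}-\sqrt{X(W,Q)}\big)^2\Big\}\le3(1+\varepsilon^2)^{n+M}.
$$
By Markov's inequality, with probability at least $1-\varepsilon$, all nonempty $W,Q$ satisfy
$$
\big(\sqrt{Y(W,Q)}-\sqrt{X(W,Q)}\big)^2\le\kappa:=6\varepsilon L(\sigma_W+\sigma_Q)+2\varepsilon^3. \tag{6}
$$
The rest of the proof is deterministic on this event.

*Step 2: trimming.* If $W$ is the set of zeroed rows, then $Y(W,V)\ge4\sigma_W$ and $X(W,V)\le\sigma_W$. So (6) gives $\sigma_W\le C\varepsilon L$, and the same holds for the columns. Let $X^\circ$ be $X$ with these rows and columns zeroed. Since $|F_{u,b}|\le1$, we have $|\langle X-X^\circ,F\rangle|\le C\varepsilon L$. It remains to treat $\Delta=Y^\circ-X^\circ$, whose mean absolute entry is at most $5$.

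*Step 3: rectangles with comparable weights.* Let $W,Q$ consist of retained rows and columns. Suppose that $\alpha$ varies by a factor of at most two on $W$, and likewise $\beta$ on $Q$. The inequalities $\lambda_b\le\beta_b$ and $\beta_by_b\ge1$ give, respectively,
$$Y(W,Q)\le\big(\max_W\alpha\big)\beta(Q),\qquad Y(W,Q)\le\big(\max_Q\beta\big)\alpha(W).$$
Hence $(\sigma_W+\sigma_Q)Y(W,Q)\le4\alpha(W)\beta(Q)$. Also $Y(W,Q)\le4$. By (6),
$$
|\Delta(W,Q)|\le2\sqrt{\kappa Y(W,Q)}+\kappa\le C\sqrt{\varepsilon L\,\alpha(W)\beta(Q)}+C\varepsilon L. \tag{7}
$$

*Step 4: rank-one tests.* Let $f\in[-L,L]^n$ and $g\in[-L,L]^V$. Put $\|f\|_\alpha^2=n^{-1}\sum_u\alpha_uf_u^2$ and $\|g\|_\beta^2=M^{-1}\sum_b\beta_bg_b^2$.

Expand each $|f_u|$ in binary and discard the digits of value below $\varepsilon/L$. Group the retained rows by digit, by sign and by $\lfloor\log_2\alpha_u\rfloor$. By Lemma 1, this writes $f$ on those rows as $\sum_kd_k\mathbf 1_{W_k}$, with $O(L^2)$ terms and uniform error at most $2\varepsilon/L$. Moreover,
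$$\sum_k|d_k|\le CL^2,\qquad\sum_kd_k^2\,\alpha(W_k)\le\|f\|_\alpha^2.$$
Cauchy–Schwarz gives $\sum_k|d_k|\sqrt{\alpha(W_k)}\le CL\|f\|_\alpha$. Decompose $g$ in the same way and sum (7) to obtain
$$
|\langle\Delta,fg^\top\rangle|\le C\sqrt{\varepsilon L^5}\,\|f\|_\alpha\|g\|_\beta+C\varepsilon L^5. \tag{8}
$$

*Step 5: semidefinite tests.* Let $F_{u,b}=\mathbf f_u^\top\mathbf g_b$ belong to $\mathcal F(\omega,\eta)$, and let $\xi$ be a standard Gaussian vector. Define $f_u$ and $g_b$ by clipping $\mathbf f_u^\top\xi$ and $\mathbf g_b^\top\xi$ to $[-L,L]$. For a standard normal variable $Z$,
$$|F_{u,b}-\mathbb E_\xi f_ug_b|\le2\big(\mathbb EZ^2\mathbf 1\{|Z|>L\}\big)^{1/2}\le e^{-L}\le\varepsilon.$$
Also $\mathbb E_\xi\|f\|_\alpha\|g\|_\beta\le\sqrt{100L\eta}$. Averaging (8) yields $|\langle\Delta,F\rangle|\le C\sqrt{\gamma\eta}+C\gamma$. Since $\eta\ge\gamma$, the lemma follows. ∎

### 5.5 Proof of Lemma 3

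Put $f=wX$, $g=wB$, $\phi_b=(f_b-g_b)/(f_b+g_b)\in[-1,1]$ and $F=w\phi^\top$. Then
$$\langle X-B,F\rangle=\langle f-g,\phi\rangle=\langle f+g,\phi^2\rangle.$$
This quantity lies between $h^2(f,g)$ and $2h^2(f,g)\le8\eta$.

To check that $F\in\mathcal F(\omega,\eta)$, we use Lemma 1 and the inequality $x\le2x'+2(\sqrt x-\sqrt{x'})^2$. Since $h^2(wY,\omega)\le2\eta+20\varepsilon\le3\eta$,
$$\frac1n\sum_u\alpha_uw_u^2\le1+\langle wY,y\rangle\le1+2\langle\omega,y\rangle+\frac4\eta h^2(wY,\omega)\le4L+13\le5L.$$
Similarly,
$$\langle\beta,\phi^2\rangle\le2\eta+\langle\omega,\phi^2\rangle\le2\eta+2\langle f,\phi^2\rangle+2h^2(f,\omega)\le20\eta.\qquad∎$$

### 5.6 Proof of Theorem 1

For $B\in\mathcal B$ and $0\le s\le r$, define
$$p^{(s)}(\mathbf b)=\frac1n\sum_u\prod_{l\le s}X_{u,b_l}\prod_{l>s}B_{u,b_l},$$
so that $p^{(0)}=p_B$ and $p^{(r)}=p_X$. Fix $s\ge1$ and the list $c\in V^t$ of responses in the positions other than $s$. Put $w^{s,c}_u=\prod_{l<s}X_{u,b_l}\prod_{l>s}B_{u,b_l}$. As functions of $b_s$,
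$$
p^{(s)}=w^{s,c}X,\qquad p^{(s-1)}=w^{s,c}B,\qquad p^{(0)}=p_B(c,\cdot). \tag{9}
$$
For fixed items in $c$, the means $\bar w^{s,c}$ sum to at most one over the $q^t$ rating patterns. Concavity and monotonicity of $\psi$ give
$$m^{-t}\sum_{c\in V^t}\psi(\bar w^{s,c})\le q^t\psi(q^{-t})=2+t\log q.$$

Now take $B=\widehat X$, $\tau=r^2/(n\pi)$ and $U=U_t(P,1/\tau)$. Define
$$G=\{\mathbf b\in V^r:p(b_1,\dots,b_t)\ge\tau\},\qquad\|f\|_G^2=m^{-r}\sum_{\mathbf b\in G}f(\mathbf b)^2.$$
Patterns of probability below $\tau$ contribute at most $U$ to the regret. Applying Proposition 2 to the others gives
$$\mathrm{Reg}_t(\hat z_B)\le U+2\mathbb E\|\sqrt p-\sqrt{p_X}\|_G^2+2\mathbb E\|\sqrt{p_X}-\sqrt{p_B}\|_G^2.$$
Each $np_X(\mathbf b)$ is binomial with mean $np(\mathbf b)$, and $|G|\le qm^rU/\tau$. By (5), the first expectation is at most $qU/(n\tau)\le qU$.

Let $G_s\subseteq V^t$ be the projection of $G$ that deletes position $s$. We claim that $|G_s|\le qm^tU/\tau$. This is immediate for $s=r$. For $s\le t$, we have $G_s\subseteq\{c'\in V^{t-1}:p(c')\ge\tau\}\times V$. Subadditivity of $x\mapsto\min\{x,\tau\}$ gives $U_{t-1}(P,1/\tau)\le U$, which proves the claim.

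By (9) and Proposition 1,
$$
\big\|\sqrt{p^{(s)}}-\sqrt{p^{(s-1)}}\big\|_G^2\le qm^{-t}\sum_{c\in G_s}h^2(w^{s,c}X,w^{s,c}B)\le\frac{4q^2U\,\Gamma(X)}\tau+\frac{8q(2+t\log q)}{m\pi}.
$$
Apply the triangle inequality over the $r$ positions and take expectations:
$$\mathbb E\|\sqrt{p_X}-\sqrt{p_B}\|_G^2\le16q^2U+\frac{8qr^2(2+t\log q)}{m\pi}.\qquad∎$$

### 5.7 Proof of Theorem 2

The bound is trivial if $\gamma>1$, so let $\gamma\le1$. Since $1/\varepsilon\le n$, the numbers of rounds, lists, scales and doublings are polynomial. Each semidefinite program has size $n+M$ and a bounded feasible set. By Lemma 1, that set contains a ball of inverse polynomial radius around a small multiple of the identity. Each program can therefore be solved to accuracy $\gamma$ in polynomial time.

Work on the events of Proposition 1 and Lemma 2. At every update, Lemma 2 gives $\langle X-B,F\rangle\ge\sqrt{\gamma\eta}\ge\gamma$. Since $\langle F,F\rangle\le1$ and $X\in\mathcal B$, the update decreases $\langle X-B,X-B\rangle$ by at least $\gamma^2$. There are thus at most $\gamma^{-2}$ updates, and the algorithm stops before reaching its limit on rounds.

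Call a list $c$ *bad* for the current $B$ if it would trigger an update. If more than a fraction $\varepsilon$ of lists are bad, a round misses all of them with probability at most $e^{-3L}\le\varepsilon^3$. Take a union bound over rounds. Outside an event of total probability $3\varepsilon$, at most a fraction $\varepsilon$ of lists are bad for the final $B=\widetilde X$. For every other $c$ and every scale $\eta$ in the grid, Lemma 2 gives
$$\langle X-B,F\rangle\le(2C_0+2)\sqrt{\gamma\eta}\qquad\text{for all }F\in\mathcal F(p_B(c,\cdot),\eta).$$

Use the arrays $p^{(s)}$ of Section 5.6. Let $\|\cdot\|$ be the root mean square over $V^r$, and set
$$H=\max_s\big\|\sqrt{p^{(s)}}-\sqrt{p^{(0)}}\big\|\le1.$$
Fix $s$. With $\omega=p_B(c,\cdot)$, let
$$e_c=\max\{h(w^{s,c}X,\omega),\,h(w^{s,c}B,\omega)\}\le1.$$
By (9), the average of $e_c^2$ over $c$ is at most $2H^2$.

If $c$ is not bad, choose a grid value with $e_c^2\le\eta\le2\max\{e_c^2,\gamma\}$. Lemma 3 then gives
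$$h^2(w^{s,c}X,w^{s,c}B)\le C(\gamma+\sqrt\gamma\,e_c).$$
For bad $c$ the left side is at most one. Averaging over $c$ yields $\|\sqrt{p^{(s)}}-\sqrt{p^{(s-1)}}\|^2\le C(\gamma+\sqrt\gamma H)$. The triangle inequality now gives
$$
H^2\le Cr^2\big(\gamma+\sqrt\gamma\,H\big), \tag{10}
$$
and hence $H^2\le Cr^4\gamma$.

The exceptional event adds at most $3\varepsilon$ to $\mathbb EH^2$. By Proposition 2 and (5),
$$\mathrm{Reg}_t(\hat z_B)\le q^r\,\mathbb E\|\sqrt p-\sqrt{p_B}\|^2\le q^r\big(2/n+2\mathbb EH^2\big)\le Cq^rr^4\gamma.\qquad∎$$

### 5.8 Proof of Theorem 3

We bound the average regret under a random population. Draw $K$ *types* $\Theta_1,\dots,\Theta_K$ independently and uniformly from $\mathcal A^m$. Give each type mass $\rho\le1/K$, and put the remaining mass on the zero row. We may reveal the type label of every training user and assume $\hat z\in[0,1]$.

The $r$ test items are distinct with probability at least $1/2$, and we condition on this. The uniform distribution on $\mathcal A$ has variance at least $1/12$. Call a type *isolated* if its ratings on $j_1,\dots,j_t$ differ from those of every other type and of the zero row. If the new user has an isolated type $k$, then $z^*=\Theta_{k,i}$.

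*A bound for every $t\ge1$.* Take $K=q^t$ and $\rho=\min\{1/K,1/(4n\pi)\}$. Suppose that the new user has type $k$. It is isolated with probability $(1-q^{-t})^K\ge1/4$. Independently, the entry $\Theta_{k,i}$ is never observed with probability at least $1-n\pi\rho\ge3/4$. On these events, $z^*$ is uniform on $\mathcal A$ and independent of everything the predictor sees. Therefore
$$\mathcal R_t\ge cK\rho\ge c'\min\{1,q^t/(n\pi)\}.$$
This proves the theorem for $t$ below any threshold depending only on $q$.

*Large $t$.* Take $K=\lfloor q^t/100\rfloor$ and $\rho=\min\{1/K,(\log t)/(16n\pi)\}$. Call a type *light* if it has at most $4n\rho$ training users. Each type is light with probability at least $3/4$. So with probability at least $1/2$ there are $K'\ge K/2$ light types. Condition on such training labels. Condition also on the new user having a light type, which has probability at least $K\rho/2$.

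The entries of a light type are unobserved independently, each with probability at least
$$(1-\pi)^{4n\rho}\ge e^{-8n\pi\rho}\ge t^{-1/2}.$$
Let $J_k$ count the unobserved entries of type $k$ among the $r$ test items. Then $\mathbb Eq^{-J_k}\le e^{-\sqrt t/2}$.

Given the training data, the law of the new user's $r$ ratings is $\bar p=(K')^{-1}\sum_{k\text{ light}}\bar p_k$. Here $\bar p_k$ is uniform on the $q^{J_k}$ completions of type $k$. The $\bar p_k$ are independent, and each has mean equal to the uniform distribution on $\mathcal A^r$. Hence
$$\mathbb E\chi^2(\bar p\,\|\,\mathrm{uniform})\le\frac{q^r}{K'}e^{-\sqrt t/2}\le400q\,e^{-\sqrt t/2}.$$
For $t$ large in terms of $q$, the expected total variation distance from uniform is therefore at most $1/100$. Every predictor then has conditional risk $\mathbb E(\hat z-a_{0,i})^2\ge1/12-1/100$.

The new user's type fails to be isolated with probability at most $Kq^{-t}\le1/100$, and otherwise $z^*=a_{0,i}$. Thus the conditional regret is at least $1/12-2/100$. Removing the conditioning gives
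$$\mathcal R_t\ge cK\rho\ge c'\min\{1,q^t(\log t)/(n\pi)\}.\qquad∎$$

### 5.9 Proof of Corollary 1

Define $X$, $Y$ and $p$ as before, using only responses in $[m]\times\mathcal A$. Proposition 1, Lemmas 1–3 and the proof of Theorem 2 use only that $X$ is a zero-one matrix in $\mathcal B$ with i.i.d. rows. This remains true. The restricted regret equals
$$m^{-r}\,\mathbb E\sum_{c,i}\Big\{\sum_xp(c,(i,x))\Big\}(\hat z-z^*)^2,$$
so Proposition 2 applies unchanged, and Theorem 2 follows. For (4), repeat Section 5.6 with $G=V^r$ and $U=q^t\tau$. The bounds on $|G|$ and $|G_s|$ then hold trivially. ∎
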